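# A short averaging proof of a corrected convergence theorem for the generalized split common null point problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ezeora and Jackreece (Appl. Anal. Optim. 6 (2022), 269–287) stated a strong convergence theorem for an inertial method with self-adaptive step sizes. We show by a counterexample that the theorem is false as printed, and we give a short proof of a corrected version. The correction is a step-size condition which holds whenever the step sizes are bounded, a property that the original argument uses tacitly. The proof sums the basic recursion and takes weak limits of weighted averages. It needs no case distinction, no selection of exceptional indices and no demiclosedness principle. The same argument gives the theorem with its printed step sizes if the anchoring parameters have bounded variation or consecutive ratios tending to one, if the first space is finite dimensional, or if there are only two spaces.

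*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25, 90C25.

*Key words and phrases.* Split common null point problem, self-adaptive step size, viscosity method, weighted average.

## 1. Introduction

Given closed convex sets $C$ and $Q$ in two real Hilbert spaces and a bounded linear operator $T$ between the spaces, the split feasibility problem of Censor and Elfving [6] asks for a point $x\in C$ with $Tx\in Q$. Its standard solver is Byrne's CQ method [4], whose step size depends on $\|T\|$. López et al. [10] removed this dependence by computing the step size from the current residual.

Reich and Tuyen [13] extended the problem to a chain of real Hilbert spaces $H_1,\dots,H_N$, with maximal monotone operators $A_i$ on $H_i$ and bounded linear operators $T_i:H_i\to H_{i+1}$. Their *generalized split common null point problem* is to find a point of
$$S:=\{x\in H_1:\ 0\in A_1(x),\ 0\in A_2(T_1x),\ \dots,\ 0\in A_N(T_{N-1}\cdots T_1x)\}.\tag{1.1}$$
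Throughout, $S\neq\emptyset$. Ezeora and Jackreece [7] proposed a method for (1.1) that combines inertia, self-adaptive step sizes, and the anchoring of Halpern [8] or Moudafi [12]. Their main theorem [7, Theorem 3.5] asserts its strong convergence. Theorems 3.2 and 3.3 of [7] are versions for $N=3$.

The argument in [7] treats two cases by means of Maingé's lemma [11], and then passes from a constant anchor to a contraction by comparing two iterations. For methods of this type, the cases can be absorbed into a lemma on real sequences, as in Saejung and Yotkaew [14], or into an abstract convergence theorem, as in Aoyama and Kohsaka [1]. The shortest such argument we know is Sulaver's [16, Lemmas 2.1–2.2 and Theorem 4.1], given for a related method without inertia. It argues by contradiction along a subsequence of exceptional indices, applies demiclosedness there, and then solves a scalar recursion.

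We solve the recursion first. This bounds the error by a linear functional of a weighted average of the iterates, and the Cauchy–Schwarz inequality shows that the averaged residuals tend to zero. Exceptional indices never appear, and one argument covers every $N$ and all the anchoring rules of [7].

**The printed theorem cannot be proved without a correction.** Formula (3.22) of [7] infers that the displacements tend to zero because the residuals do. This is valid for bounded step sizes, but the hypotheses allow unbounded ones. Example 5.2 satisfies all the printed hypotheses, with $N=3$, and its iterates do not converge even weakly. We prove the full conclusion under the printed hypotheses together with any one of the following:

- **(A)** the ratios of the step sizes to their upper limits $2\rho_{i,n}$, defined in Section 3, have supremum less than $1$; this holds for all bounded step sizes;
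- **(B)** the anchoring parameters satisfy $\sum|\alpha_{n+1}-\alpha_n|<\infty$ or $\alpha_{n+1}/\alpha_n\to1$; this holds for every monotone choice;
- **(C)** $\dim H_1<\infty$;
- **(D)** $N=2$.

Several ingredients are known. Lemma 3.1 is a form of the usual estimate for extrapolated Landweber steps [5, 10], and the recursion (3.3) is standard (see [16, Lemma 2.1]). The weights are those behind Xu's sequence lemma [18]. Averaging a monotonicity inequality is a classical device of ergodic convergence proofs [3], and Banach limits were applied to Halpern's method in [15]. The conditions in (B) come from Wittmann [17] and Xu [18]. The counterexample borrows from Hundal [9] the idea of turning slowly through an orthonormal sequence with small transversal offsets.

Section 2 collects the tools, and Section 3 proves convergence. Section 4 treats split feasibility. Section 5 contains the counterexample, on which the convergence proofs do not depend.

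## 2. Preliminaries

We use the following textbook facts [2]. The metric projection $P_C$ onto a nonempty closed convex set $C$ is nonexpansive, and $z=P_Cx$ if and only if $z\in C$ and $\langle x-z,q-z\rangle\le0$ for all $q\in C$.

Every monotone operator has a maximal monotone extension. If $A$ is maximal monotone with graph $\operatorname{Gr}(A)$, then the definition of maximality gives
$$0\in A(x)\iff \langle x-s,t\rangle\le0\quad\text{for all }(s,t)\in\operatorname{Gr}(A).\tag{2.1}$$
In particular, $A^{-1}(0)$ is closed and convex. For $\beta>0$, the resolvent $J^A_\beta=(I+\beta A)^{-1}$ is single valued and everywhere defined, and
$$r=(I-J^A_\beta)x\iff r/\beta\in A(x-r).\tag{2.2}$$

Let $c\in(0,1]$, and let $\alpha_n\in(0,1)$ satisfy $\sum\alpha_n=\infty$. For a sequence $\{s_k\}$ of numbers or vectors, put
$$\lambda_{n,k}=c\alpha_k\prod_{j=k+1}^{n-1}(1-c\alpha_j),\qquad E_n[s_k]=\sum_{k=0}^{n-1}\lambda_{n,k}s_k .$$
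Inside $E_n[\cdot]$, the letter $k$ is always the summation index.

**Lemma 2.1.** *As $n\to\infty$, we have $\lambda_{n,k}\to0$ for each $k$, and $E_n[1]\uparrow1$. If $s_k\to0$, then $E_n[s_k]\to0$.*

*Proof.* The products tend to zero because $\sum\alpha_j=\infty$, and telescoping gives $E_n[1]=1-\prod_{j<n}(1-c\alpha_j)$. Hence $\limsup_n\|E_n[s_k]\|\le\sup_{k\ge m}\|s_k\|$ for every $m$. ∎

## 3. Main contributions

We begin with a single step of the method.

**Lemma 3.1.** *Let $L$ be a bounded linear operator between real Hilbert spaces, let $A$ be maximal monotone, and let $0\in A(Lq)$. Given $y$ and $\beta,\epsilon>0$, put $r=(I-J^A_\beta)Ly$ and $y^+=y-\gamma L^*r$. If $L^*r=0$, then $r=0$ and $y^+=y$. Otherwise, let $\rho=\|r\|^2/\|L^*r\|^2$ and suppose that $\epsilon<\gamma<2\rho-\epsilon$. Then*
$$\|y-q\|^2-\|y^+-q\|^2\ \ge\ \max\Big\{\epsilon\|r\|^2,\ \Big(\frac{2\rho}{\gamma}-1\Big)\|y^+-y\|^2\Big\}.$$

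*Proof.* By (2.2) and monotonicity, $\langle Ly-r-Lq,r\rangle\ge0$, that is, $\langle y-q,L^*r\rangle\ge\|r\|^2$. This proves the first assertion. Expanding the square now gives
$$\|y-q\|^2-\|y^+-q\|^2\ge\gamma(2\rho-\gamma)\|L^*r\|^2=\Big(\frac{2\rho}{\gamma}-1\Big)\|y^+-y\|^2 .$$
Both $\gamma$ and $2\rho-\gamma$ exceed $\epsilon$, and the larger is at least $\rho$. So the middle term is at least $\epsilon\|r\|^2$. ∎

We number the constraints in the order in which the method visits them:
$$B_i=A_{N+1-i},\qquad L_i=T_{N-i}\cdots T_1\ \ (L_N=I),\qquad S_i=\{x:0\in B_i(L_ix)\}.$$
Thus $S=\bigcap_{i=1}^N S_i$. Let $f:H_1\to H_1$ be a contraction with coefficient $\delta\in[0,1)$. Starting from $x_{-1},x_0\in H_1$, the method is
$$\begin{aligned}
y_{0,n}&=w_n=x_n+\theta_n(x_n-x_{n-1}),\\
r_{i,n}&=(I-J^{B_i}_{\beta_{i,n}})L_iy_{i-1,n},\qquad y_{i,n}=y_{i-1,n}-\gamma_{i,n}L_i^*r_{i,n}\qquad(1\le i\le N),\\
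x_{n+1}&=\alpha_nf(v_n)+(1-\alpha_n)y_{N,n},\qquad v_n\in\{x_n,\,y_{N,n}\},
\end{aligned}\tag{3.1}$$
where $\gamma_{N,n}=1$. This is scheme (3.38) of [7] with its index misprints corrected. For $N=3$ and constant $f$, it is exactly scheme (3.2) there. The hypotheses of [7] are as follows.

1. There is $\epsilon>0$ such that, whenever $i<N$ and $L_i^*r_{i,n}\ne0$,
$$\epsilon<\gamma_{i,n}<2\rho_{i,n}-\epsilon,\qquad\text{where }\rho_{i,n}=\|r_{i,n}\|^2/\|L_i^*r_{i,n}\|^2 .$$
2. $\beta_{i,n}\ge\beta>0$ for all $i$ and $n$.
3. $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\theta_n\|x_n-x_{n-1}\|/\alpha_n\to0$.

We may assume $\epsilon<1$. Then (1) also holds for $i=N$, where $\gamma_{N,n}=\rho_{N,n}=1$. Condition (A) reads
$$\sup\{\gamma_{i,n}/\rho_{i,n}:\ L_i^*r_{i,n}\neq0\}<2 .$$
Bounded step sizes satisfy it, because (1) gives $2\rho_{i,n}/\gamma_{i,n}-1>\epsilon/\gamma_{i,n}$.

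**Theorem 3.2.** *Assume (1)–(3) and (A). Then the sequences $\{x_n\}$ and $\{w_n\}$ generated by (3.1) converge strongly to the unique $\xi\in S$ satisfying*
$$\langle\xi-f(\xi),q-\xi\rangle\ge0\qquad\text{for all }q\in S.\tag{3.2}$$
*In particular, if $f\equiv u$, the limit is $P_Su$.*

*Proof.* For $\xi\in S$, inequality (3.2) means that $\xi=P_Sf(\xi)$. So $\xi$ exists and is unique by Banach's theorem. Put $c=1-\delta$, $g=f(\xi)-\xi$ and $a_n=\|x_n-\xi\|^2$.

**Step 1: The recursion.** By Lemma 3.1, $\|y_{i,k}-\xi\|$ is nonincreasing in $i$. Define $d_k\ge0$ and $m_k$ by
$$d_k^2=\|w_k-\xi\|^2-\|y_{N,k}-\xi\|^2,\qquad m_k=\|x_k-\xi\|+\|w_k-x_k\|.$$
The same lemma gives $\sqrt\epsilon\,\|r_{i,k}\|\le d_k$. All the points $y_{i,k}$ and $v_k$ lie within $m_k$ of $\xi$. Write
$$x_{k+1}-\xi=z_k+\alpha_kg,\qquad z_k=(1-\alpha_k)(y_{N,k}-\xi)+\alpha_k\big(f(v_k)-f(\xi)\big).$$
Since $\|z_k\|\le(1-c\alpha_k)m_k$, we have
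$$\|x_{k+1}-\xi\|\le(1-c\alpha_k)\|x_k-\xi\|+\alpha_kM,\qquad M=\|g\|+\sup_j\frac{\|w_j-x_j\|}{\alpha_j}<\infty .$$
By induction, $\|x_k-\xi\|\le\max\{\|x_0-\xi\|,M/c\}$. Thus $\{x_k\}$, $\{y_{i,k}\}$ and $\{d_k\}$ are bounded. It follows that $m_k^2=a_k+o(\alpha_k)$ and $z_k=y_{N,k}-\xi+O(\alpha_k)$.

Convexity of the squared norm gives $\|z_k\|^2\le(1-\alpha_k)(m_k^2-d_k^2)+\alpha_k\delta m_k^2$. Expanding $\|z_k+\alpha_kg\|^2$, we obtain
$$a_{k+1}-(1-c\alpha_k)a_k+(1-\alpha_k)d_k^2\le2\alpha_k\langle g,y_{N,k}-\xi\rangle+o(\alpha_k).\tag{3.3}$$

**Step 2: Averaging.** Multiply (3.3) by $\lambda_{n,k}/\alpha_k$ and sum over $k<n$. The terms in $a$ telescope, and Lemma 2.1 yields
$$c\,a_n+E_n\Big[\frac{1-\alpha_k}{\alpha_k}\,d_k^2\Big]\le2\big\langle g,\,E_n[y_{N,k}]-\xi\big\rangle+o(1).\tag{3.4}$$
The right side and $\{d_k\}$ are bounded, so $E_n[d_k^2/\alpha_k]$ is bounded. By the Cauchy–Schwarz inequality,
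$$\big(E_n[d_k]\big)^2\le E_n[d_k^2/\alpha_k]\;E_n[\alpha_k]\to0.\tag{3.5}$$

**Step 3: The limit.** Choose a subsequence along which $a_n$ tends to its upper limit and $E_n[y_{i,k}]\rightharpoonup p_i$ for $0\le i\le N$. By (3.4),
$$c\limsup_{n\to\infty} a_n\le2\langle g,p_N-\xi\rangle .$$
In view of (3.2) and $w_n-x_n\to0$, *it suffices to show that $p_N\in S$.*

Fix $(s,t)\in\operatorname{Gr}(B_i)$. By (2.2) and monotonicity, $\langle L_iy_{i-1,k}-r_{i,k}-s,\ r_{i,k}/\beta_{i,k}-t\rangle\ge0$. Hence
$$\langle L_iy_{i-1,k}-s,t\rangle\le\Big(\|t\|+\frac{\|L_iy_{i-1,k}-s\|}{\beta}\Big)\|r_{i,k}\|\le K_{s,t}\,d_k,\tag{3.6}$$
with $K_{s,t}$ independent of $k$. Applying $E_n$ and using (3.5) gives $\langle L_ip_{i-1}-s,t\rangle\le0$. By (2.1),
$$p_{i-1}\in S_i\qquad(1\le i\le N).\tag{3.7}$$

Finally, (A) and Lemma 3.1 give $\|y_{i,k}-y_{i-1,k}\|\le Kd_k$ for a constant $K$. By (3.5), $p_0=p_1=\dots=p_N$, and this point belongs to $S$ by (3.7). ∎

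Condition (A) was used only in the last paragraph. Replacing that paragraph gives the results for the unrestricted step sizes of [7].

**Theorem 3.3.** *Assume (1)–(3) and one of (B), (C), (D). Then the conclusion of Theorem 3.2 holds.*

*Proof.* Everything up to (3.7) remains valid, and we must show that $p_N\in S$.

*Under (B).* For $q\in S_i$, Lemma 3.1 gives $\|y_{i,k}-q\|\le\|y_{i-1,k}-q\|$. Expanding the squares around $\xi$, we get
$$2\langle y_{i,k}-y_{i-1,k},q-\xi\rangle\ge\|y_{i,k}-\xi\|^2-\|y_{i-1,k}-\xi\|^2\ge-d_k^2 .$$
Take $q=p_{i-1}$ and average. Since $E_n[d_k^2]\to0$, this gives $\langle p_i-p_{i-1},p_{i-1}-\xi\rangle\ge0$, and therefore
$$\sum_{i=1}^N\|p_i-p_{i-1}\|^2\le\|p_N-\xi\|^2-\|p_0-\xi\|^2 .$$
By (3.7), it is enough to prove $p_N=p_0$. As $y_{N,k}-x_{k+1}\to0$ and $y_{0,k}-x_k\to0$, this will follow from $E_n[x_{k+1}-x_k]\to0$. Summation by parts gives
$$E_n[x_{k+1}-x_k]=c\alpha_{n-1}x_n-\lambda_{n,0}x_0+\sum_{k=1}^{n-1}\lambda_{n,k}\Big(\frac{\alpha_{k-1}-\alpha_k}{\alpha_k}-c\alpha_{k-1}\Big)x_k .$$
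By Lemma 2.1, it remains to check that $\sum_{k=1}^{n-1}\lambda_{n,k}|\alpha_{k-1}-\alpha_k|/\alpha_k\to0$. If $\alpha_{k-1}/\alpha_k\to1$, this is Lemma 2.1 again. If $\sum|\alpha_{k-1}-\alpha_k|<\infty$, it follows by dominated convergence, since $\lambda_{n,k}/\alpha_k\le1$.

*Under (C).* We claim that for each $i$ and each $\eta>0$ there is $K$ with $\|y_{i,k}-y_{i-1,k}\|\le\eta+Kd_k$ for all $k$. Otherwise, boundedness and compactness give a sequence of indices along which $d_k\to0$, $\|y_{i,k}-y_{i-1,k}\|>\eta$, and $y_{i-1,k}$ converges to some $q$. By (3.6) and (2.1), $q\in S_i$. Lemma 3.1 then gives $\|y_{i,k}-y_{i-1,k}\|\le2\|y_{i-1,k}-q\|\to0$, a contradiction. Averaging the claim yields $\|p_i-p_{i-1}\|\le\eta$. So all the $p_i$ coincide, and (3.7) applies.

*Under (D).* Since $\|y_{2,k}-y_{1,k}\|=\|r_{2,k}\|\le d_k/\sqrt\epsilon$, we have $p_2=p_1\in S_2$. The numbers $\lambda_{n,k}/\alpha_k$ increase with $k$ and are at most $1$, so
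$$E_n[d_{k+1}^2/\alpha_k]\le E_n[d_k^2/\alpha_k]+d_n^2 .$$
As in (3.5), $E_n[d_{k+1}]\to0$. Now average (3.6) with $i=1$ and with $k+1$ in place of $k$. Since $y_{0,k+1}-y_{2,k}\to0$, this gives $p_2\in S_1$. ∎

## 4. Applications

### 4.1. Generalized split feasibility problem

The normal cone operator of a nonempty closed convex set $C$ is maximal monotone. Its zero set is $C$, and all its resolvents equal $P_C$ [2]. Theorems 3.2 and 3.3 therefore give the following version of [7, Theorem 4.1].

**Theorem 4.1.** *Let $C_i\subset H_i$ be closed convex sets such that*
$$S=\{x\in C_1:\ T_1x\in C_2,\ \dots,\ T_{N-1}\cdots T_1x\in C_N\}\ne\emptyset .$$
*Generate $\{x_n\}$ by (3.1) with $r_{i,n}=(I-P_{C_{N+1-i}})L_iy_{i-1,n}$. If (1), (3) and one of (A)–(D) hold, then $\{x_n\}$ converges strongly to the unique solution $\xi\in S$ of (3.2).*

## 5. A counterexample

We show that (1)–(3) alone do not imply convergence. We first prescribe the iterates and then find operators that produce them. Auxiliary notation is local to this section.

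Call a pair of sequences $(\{z_n\},\{z_n'\})$ in a real Hilbert space $H$ *admissible* if for each $n$ there is $\eta_n>0$ with
$$\|z_n'-q\|^2\le\|z_n-q\|^2-\eta_n\qquad\text{for all }q\in\{0,z_{n+1},z_{n+2},\dots\}.\tag{5.1}$$
Expanding the squares shows that (5.1) holds at $n$ whenever
$$\|z_n'\|<\|z_n\|\qquad\text{and}\qquad\langle z_n'-z_n,z_l\rangle\ge0\ \text{ for all }l>n.\tag{5.2}$$

**Lemma 5.1.** *For every admissible pair there are a bounded linear operator $L:H\to\ell^2$, a maximal monotone operator $A$ on $\ell^2$ with $0\in A(0)$, and numbers $\beta_n\ge1$ and $\gamma_n$ such that $r_n=(I-J^A_{\beta_n})Lz_n$ satisfies*
$$L^*r_n\ne0,\qquad z_n'=z_n-\gamma_nL^*r_n,\qquad1<\gamma_n<\frac{2\|r_n\|^2}{\|L^*r_n\|^2}-1 .$$

*Proof.* Put $b_n=z_n-z_n'\ne0$ and $\tau_n=\|b_n\|^2/2+\eta_n/4$. By (5.1), $\langle z_n-q,b_n\rangle>\tau_n$ for each $q$ listed there. Choose $s_n>0$ so small that
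$$s_n\|b_n\|\le2^{-n},\qquad s_n^2<\min\Big\{\frac1{\tau_n},\ \frac2{\|b_n\|^2}-\frac1{\tau_n}\Big\}.$$
Define $Lx=(s_n\langle x,b_n\rangle)_n$ and $\gamma_n=1/(s_n^2\tau_n)$. Let $r_n\in\ell^2$ have $n$th coordinate $s_n\tau_n$ and all other coordinates zero. Then $\gamma_nL^*r_n=b_n$ and $\|r_n\|^2/\|L^*r_n\|^2=1/(s_n^2\|b_n\|^2)$, so the three displayed relations hold.

It remains to construct $A$. Put $a_n=Lz_n-r_n$. For $l>n$,
$$\langle a_n-a_l,r_n\rangle=s_n^2\tau_n\big(\langle z_n-z_l,b_n\rangle-\tau_n\big)>0,$$
and likewise $\langle a_n,r_n\rangle>0$. We can therefore choose $\beta_l\ge1$ recursively, so large that $\langle a_n-a_l,\ r_n/\beta_n-r_l/\beta_l\rangle\ge0$ for all $n<l$. The pairs $(a_n,r_n/\beta_n)$, together with $(0,0)$, then form a monotone graph. Let $A$ be a maximal monotone extension. By (2.2), $r_n=(I-J^A_{\beta_n})Lz_n$. ∎

**Example 5.2.** *There is an instance of (3.1) with $N=3$, $0\in S$, nonzero $T_1$ and $T_2$, $\theta_n=0$ and constant $f$ which satisfies (1)–(3), but for which $\{x_n\}$ does not converge weakly.*

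*Proof.* Let $H_1$ be the orthogonal sum of three copies of $\ell^2$. In the first, take an orthonormal family $e_k,e_k'$ $(k\ge1)$. In the second, take vectors $\omega_\sigma$ $(\sigma\ge1)$ with
$$\|\omega_\sigma\|\le1,\qquad\langle\omega_\sigma,\omega_\tau\rangle<0\quad(\sigma\ne\tau).$$
The columns of $(I-v\otimes v)^{1/2}$, where $v=(2^{-\sigma})_{\sigma\ge1}$, have these properties. In the third, take an orthonormal sequence $\zeta_j$ $(j\ge0)$.

**Step 1: Polygons.** For integers $m_k\ge2$, put
$$\phi_k=\frac{\pi}{2m_k},\qquad\kappa_k=\frac1{\cos^2\phi_k},\qquad t_1=1,\qquad t_{k+1}=\kappa_k^{m_k}t_k .$$
Since $(\cos\frac{\pi}{2m})^{-2m}\to1$, we can choose the $m_k$ so that $t_k\le2$ for all $k$. Let $\Pi_k$ be the polygonal path from $t_ke_k$ to $t_{k+1}e_{k+1}$ with vertices
$$V_j=t_k\kappa_k^{\,j}\big(\cos(j\phi_k)e_k+\sin(j\phi_k)e_{k+1}\big),\qquad0\le j\le m_k .$$
Let $\Pi_k'$ be the same path with $e_k'$ in place of $e_{k+1}$. All points of these paths have nonnegative coordinates and norm at most $2$. On either path, for $j<m_k$ and $j\le l\le m_k$,
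$$\langle V_{j+1}-V_j,V_l\rangle=\|V_j\|\|V_l\|\big(\kappa_k\cos((l-j-1)\phi_k)-\cos((l-j)\phi_k)\big)>0.\tag{5.3}$$

The $k$th *tour* follows $\Pi_1,\dots,\Pi_{k-1},\Pi_k'$, going from $e_1$ to $t_{k+1}e_k'$. We make the tours in the order $k=1,2,\dots$. Number all edges $\sigma=1,2,\dots$ along $\Pi_1,\Pi_1',\Pi_2,\Pi_2',\dots$, and let $b_\sigma$ be the endpoint of edge $\sigma$ minus its starting point.

If $\tau>\sigma$ and edge $\tau$ is travelled at some time after edge $\sigma$, then
$$\langle b_\sigma,z\rangle\ge0\qquad\text{for all $z$ on edge }\tau.\tag{5.4}$$
Within one path, this follows from (5.3). The case of $\sigma$ in $\Pi_k$ and $\tau$ in $\Pi_k'$ does not occur, because $\Pi_k'$ is used only in tour $k$ and $\Pi_k$ only in later tours. If $\sigma$ is in $\Pi_k$ and $\tau$ is in $\Pi_{k+1}$ or $\Pi_{k+1}'$, then $\langle b_\sigma,z\rangle=\langle b_\sigma,e_{k+1}\rangle\langle z,e_{k+1}\rangle\ge0$, by (5.3) with $l=m_k$. In all other cases $b_\sigma\perp z$.

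**Step 2: Subdivision.** Put $h_\sigma=M_\sigma^{-2/3}\omega_\sigma$, where the positive integers $M_\sigma$ are chosen recursively so that
$$\langle b_\sigma,z\rangle\ge M_\sigma\langle h_\sigma,h_\tau\rangle\qquad\text{for all $\tau\le\sigma$ and all $z$ on edge }\tau.\tag{5.5}$$
Any sufficiently large $M_\sigma$ works. For $\tau=\sigma$, the left side has a positive minimum by (5.3), while the right side is at most $M_\sigma^{-1/3}$. For $\tau<\sigma$, the right side equals $M_\sigma^{1/3}\langle\omega_\sigma,h_\tau\rangle$, which tends to $-\infty$.

Cut edge $\sigma$ into $M_\sigma$ equal pieces. List the pieces, with repetitions, in the order travelled: for $n\ge0$, piece $n$ goes from $c_n$ to $c_n'$ along edge $\sigma(n)$. Then
$$\langle c_n'-c_n,c_l\rangle\ge\langle h_{\sigma(n)},h_{\sigma(l)}\rangle\qquad(l>n).\tag{5.6}$$
For $\sigma(l)\le\sigma(n)$ this is (5.5). Otherwise it follows from (5.4), since the right side is negative.

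**Step 3: The iterates.** Define
$$x_n=c_n+h_{\sigma(n)}+\mu_n\zeta_{2n},\qquad y_n=c_n'+\nu_n\zeta_{2n+1},$$
with $\mu_n,\nu_n>0$ chosen so that $\|x_n\|^2=5+4^{-n}$ and $\|y_n\|^2=5+4^{-n}/2$. Thus $\|x_n\|>\|y_n\|>\|x_{n+1}\|$. By (5.6) and (5.2), the pair $(\{x_n\},\{y_n\})$ is admissible.

Put $u=12e_1$ and
$$y_n'=\frac{x_{n+1}-\alpha_nu}{1-\alpha_n}.$$
We choose $\alpha_n$ so that $(\{y_n\},\{y_n'\})$ is also admissible.

If piece $n$ does not end a tour, then $c_{n+1}=c_n'$, so $\langle x_{n+1}-y_n,y_l\rangle=0$ for $l>n$. Thus (5.1) would hold with $\alpha_n=0$. Since $\{y_l\}$ is bounded, it still holds, with a smaller $\eta_n$, for some $\alpha_n\in(0,2^{-n-1})$.

If piece $n$ ends tour $k$, take $\alpha_n=1/(12k)$. Here $c_{n+1}=e_1$ and $\|x_{n+1}\|^2\le6$, so
$$\|x_{n+1}-\alpha_nu\|^2=\|x_{n+1}\|^2-\frac2k+\frac1{k^2}\le\|x_{n+1}\|^2-12\alpha_n\le(1-\alpha_n)^2\|x_{n+1}\|^2 .$$
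Hence $\|y_n'\|\le\|x_{n+1}\|<\|y_n\|$. Moreover, $c_n'=t_{k+1}e_k'$ is orthogonal to all later tours. So, for $l>n$,
$$\langle y_n'-y_n,y_l\rangle=\frac{1-1/k}{1-\alpha_n}\,\langle e_1,c_l'\rangle\ge0 ,$$
and (5.2) holds.

These choices give $\alpha_n\to0$ and $\sum\alpha_n\ge\sum_k1/(12k)=\infty$.

**Step 4: The operators.** Lemma 5.1 provides $L,A$ for the first pair and $L',A'$ for the second, with their parameters. Set $H_2=\ell^2\oplus\ell^2$, $H_3=\ell^2$, $f\equiv u$, $\theta_n=0$, $\beta_{3,n}=1$, and
$$T_1x=(Lx,L'x),\quad T_2(a,a')=a,\quad A_1=0,\quad A_2(a,a')=\{0\}\times A'(a'),\quad A_3=A .$$
Then $0\in S$. Starting from $x_0$, scheme (3.1) produces
$$y_{1,n}=y_n,\qquad y_{2,n}=y_{3,n}=y_n',\qquad\alpha_nu+(1-\alpha_n)y_n'=x_{n+1},$$
and (1)–(3) hold with $\epsilon=\beta=1$. But $\langle x_n,e_1\rangle$ equals $1$ at the first piece of every tour, and equals $0$ at the last piece of every tour after the first. So $\{x_n\}$ has no weak limit. ∎

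## 6. Conclusion

Theorems 3.2, 3.3 and 3.5 of [7] are false under their printed hypotheses, and they become true when any one of (A)–(D) is added. Under (A), which includes all bounded step sizes, the proof consists of one recursion, its weighted sum, and a passage to the limit in the monotonicity inequality. Our counterexample uses general maximal monotone operators, so it does not decide whether an extra hypothesis is needed in the feasibility setting of Theorem 4.1.
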